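# Optimization of spectral risk with *k* thresholds and *m* scenarios

Claude

*Autonomous unpublished manuscript*

The minimization formula of Rockafellar and Uryasev expresses conditional value-at-risk (CVaR) through a convex function of one auxiliary threshold and one scenario. It is extended here to spectral risk measures, with $k$ thresholds and a batch of $m$ independent scenarios. For bounded spectra and bounded losses, the new formula has error $O(K^{-3/2}\max\{K,m\}^{-1/2})$, where $K=k+1$. Thresholds alone give order $K^{-2}$, and batches alone give order $m^{-1/2}$. In the worst case over spectra, the new rate is optimal up to a squared logarithm among finite convex integrands with polynomially bounded oscillation. For every $k$ and $m$, we also determine all spectral risk measures that a finite convex integrand represents exactly. The results are applied to portfolio optimization and to Gini shortfall.

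## 1. INTRODUCTION

This paper studies how accurately the minimization of a risk measure can be reduced to the minimization of an expected convex function. The model for such a reduction is the formula of Rockafellar and Uryasev (2000),

$$\mathrm{CVaR}_\beta(Z)=\min_{\alpha\in\mathbb R}\ \mathbb E\big[\alpha+(1-\beta)^{-1}[Z-\alpha]^+\big]. \tag{1}$$

The minimum is attained at the value-at-risk (VaR) of the loss $Z$. The integrand is jointly convex, so the threshold $\alpha$ and a portfolio can be optimized together, and sampling preserves convexity.

Rockafellar and Uryasev (2002) treated general distributions. Optimized certainty equivalents have formulas of the same type (Ben-Tal and Teboulle 2007), as do finite mixtures of CVaR (Rockafellar and Uryasev 2013). For the spectral risk measures of Acerbi (2002), which are arbitrary mixtures, the known extension uses a threshold at every probability level (Acerbi and Simonetti 2002; for recent uses, see Zhou and Yuan 2026 and Gao *et al*. 2026). Keeping $k$ levels amounts to approximating a concave function by a polygon. The worst-case error is of order $k^{-2}$.

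A second approach has no thresholds and applies the risk measure to a batch of $m$ scenarios. Objectives of this kind were studied by Cherny and Orlov (2011), Kawaguchi and Lu (2020), Mehta *et al*. (2023), and Dentcheva and Ruszczyński (2023). The worst-case error is of order $m^{-1/2}$, already for CVaR (Levy *et al*. 2020).

The closest converse results concern a single scenario. Embrechts *et al*. (2021) characterized mixtures of CVaR and the mean through formulas with one variable, under continuity and translation assumptions. Fissler and Ziegel (2016), Frongillo and Kash (2021), and Finocchiaro *et al*. (2021) bounded the number of variables needed to recover risk measures from minimizers. Trading variables against independent observations was proposed by Casalaina-Martin *et al*. (2017).

The contributions of this paper are:

- a convex formula containing both approaches, which for bounded spectra and losses has a smaller order of error than either when $1\ll k\ll m$;
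- a description of all spectral risk measures having an exact formula with a finite convex integrand, for every $k$ and $m$;
- a worst-case lower bound that matches the new rate up to a squared logarithm, for convex integrands with polynomially bounded oscillation.

The construction borrows the idea of post-stratification from survey sampling (see Holt and Smith 1979). The exact formulas are in the spirit of the extension of Lovász (1983). The lower bound uses the known principle that independent random variables cannot be approximated well by a space of low dimension (see Malykhin 2024).

## 2. DESCRIPTION OF THE APPROACH

For a loss $Z$, let $Q(u)=\mathrm{VaR}_{1-u}(Z)$, a nonincreasing function on $(0,1)$. A *spectrum* is a nonnegative, nonincreasing, right-continuous function $\sigma$ on $(0,1)$ with integral 1. Put

$$\rho(Z)=\int_0^1\sigma(u)Q(u)\,\mathrm du,\qquad g(u)=\int_0^u\sigma(v)\,\mathrm dv,\qquad V=\sigma(0+)-\sigma(1-). \tag{2}$$

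The spectrum of $\mathrm{CVaR}_\beta$ equals $(1-\beta)^{-1}$ on $(0,1-\beta)$ and zero elsewhere. No continuity of the loss distribution is assumed.

Let $k\ge0$, $m\ge1$, and $K=k+1$. A *$(k,m)$-formula* is a convex function $L:\mathbb R^k\times\mathbb R^m\to\mathbb R$. Its value is

$$\rho_L(Z)=\inf_{\alpha\in\mathbb R^k}\mathbb E\,L(\alpha,Z_1,\dots,Z_m), \tag{3}$$

where the $Z_l$ are independent copies of $Z$. Its *error* is the supremum of $|\rho_L(Z)-\rho(Z)|$ over losses with values in $[0,1]$. It is *exact* if the error is zero. We call the components of $\alpha$ thresholds, although they may enter $L$ in any convex manner.

Assume for now that $\sigma$ is bounded, and choose points $0=u_0<u_1<\dots<u_{k+1}=1$. Let $\delta_j$ be the length of the stratum $(u_j,u_{j+1})$, and let $V_j$ be the oscillation of $\sigma$ on it. Write $\sigma_j(i,p)$ for the mean of $\sigma$ over the $i$th of $p$ equal subintervals of this stratum.

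Let $\mathcal N$ be the set of integer vectors $0=n_0\le n_1\le\dots\le n_{k+1}=m$. Each $n\in\mathcal N$ allots the ranked losses $z_{[1]}\ge\dots\ge z_{[m]}$ to the strata and gives them the weights

$$c_r(n)=\sigma_j(r-n_j,\ n_{j+1}-n_j)\qquad\text{for } n_j<r\le n_{j+1}.$$

Our integrand is

$$L(\alpha,z)=\max_{n\in\mathcal N}\bigg\{\frac1m\sum_{r=1}^m c_r(n)z_{[r]}+\sum_{j=1}^k\alpha_j\Big(u_j-\frac{n_j}{m}\Big)\bigg\}. \tag{4}$$

The thresholds act as multipliers. They require each stratum to receive its proper share of scenarios on average, while allowing that share to vary between batches. Define

$$\varepsilon=\tfrac14\max_{0\le j\le k}V_j\min\Big\{\delta_j,\sqrt{\delta_j/m}\Big\}. \tag{5}$$

**THEOREM 1** *Let $\sigma$ be bounded. The function (4) is convex in $(\alpha,z)$ and nondecreasing in $z$. If $Z$ takes values in an interval of length $\Omega$, the infimum in (3) is attained and*

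$$\rho(Z)-\Omega\varepsilon\ \le\ \rho_L(Z)\ \le\ \rho(Z). \tag{6}$$

*The strata can be chosen, depending only on $\sigma$ and $k$, so that*

$$\varepsilon\le\frac{V}{3K^{3/2}\max\{K,m\}^{1/2}}. \tag{7}$$

All four theorems of this section are proved in the Appendix. For CVaR, take $k=1$ and $u_1=1-\beta$. Then $\varepsilon=0$, and the substitution $a=(1-\beta)\alpha_1$ turns (4) into

$$a+\frac1{m(1-\beta)}\sum_{l=1}^m[z_l-a]^+.$$

This recovers (1). For $k=0$, (4) is the risk of the empirical distribution of the batch.

Now let $f(x,y)$ be the loss from a decision $x\in X$ in scenario $y$, and let $\phi(x)$ be its spectral risk. For independent scenarios $y_1,\dots,y_m$, put

$$F(x,\alpha)=\mathbb E\,L\big(\alpha,f(x,y_1),\dots,f(x,y_m)\big). \tag{8}$$

**THEOREM 2** *Let $\sigma$ be bounded and $L$ be given by (4). Suppose that each $f(x,\cdot)$ takes values in an interval of length $\Omega$. Then*

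$$\inf_X\phi-\Omega\varepsilon\ \le\ \inf_{X\times\mathbb R^k}F\ \le\ \inf_X\phi, \tag{9}$$

*and every minimizer $(x^*,\alpha^*)$ of $F$ satisfies $\phi(x^*)\le\inf_X\phi+\Omega\varepsilon$. If $X$ is convex and $f$ is convex in $x$, then $F$ and all its sample averages are convex in $(x,\alpha)$.*

We next ask when some formula, not necessarily (4), is exact. Write $b_{r,m}(u)=\binom mr u^r(1-u)^{m-r}$ for the Bernstein basis polynomials.

**THEOREM 3** *A spectrum $\sigma$ has an exact $(k,m)$-formula if and only if there are points $0=u_0<\dots<u_{k+1}=1$ and numbers $w_{jr}$, nonincreasing in both $j\in\{0,\dots,k\}$ and $r\in\{1,\dots,m\}$, such that*

$$\sigma(u)=p_j(u):=\sum_{r=1}^m w_{jr}\,b_{r-1,m-1}(u)\qquad\text{for } u_j<u<u_{j+1}. \tag{10}$$

*In that case all $w_{jr}$ are nonnegative. With $h_j=\int_0^{u_j}(p_{j-1}-p_j)\,\mathrm du$, the function*

$$L(\alpha,z)=\frac1m\sum_{r=1}^m w_{kr}z_{[r]}+\sum_{j=1}^k h_j\alpha_j+\frac1m\max_{n\in\mathcal N}\sum_{j=1}^k\sum_{r=1}^{n_j}(w_{j-1,r}-w_{jr})(z_{[r]}-\alpha_j) \tag{11}$$

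*is convex, and nondecreasing in $z$. It satisfies $\rho_L(Z)=\rho(Z)$ for every integrable $Z$, with the minimum attained at $\alpha_j=\mathrm{VaR}_{1-u_j}(Z)$.*

With (11) in place of (4), the conclusions of Theorem 2 hold for integrable losses, without the error term.

For $m=1$, condition (10) describes the mixtures of the mean and $k$ values of CVaR. Larger batches admit polynomial pieces, but each change of polynomial still costs one threshold. In particular, a mixture of CVaR at $k$ distinct levels in $(0,1)$ needs $k$ thresholds however large the batch is.

The last theorem limits what any other convex integrand can achieve.

**THEOREM 4** *There is an absolute constant $c>0$ with the following property. For every $k$ there is a spectrum with $V=1$ such that, for all $m\ge1$ and $\Lambda\ge1$, every $(k,m)$-formula satisfying*

$$|L(\alpha,z)-L(\alpha,z')|\le\Lambda\qquad\text{for all }\alpha\in\mathbb R^k\text{ and }z,z'\in[0,1]^m \tag{12}$$

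*has error at least*

$$\frac{c}{K^{3/2}\max\{K,m\}^{1/2}\log^2(2\Lambda Km)}. \tag{13}$$

The function (4) satisfies (12) with $\Lambda=\sigma(0+)$, which is at most 2 when $V=1$. Thus (7) is optimal up to a squared logarithm, even if competing integrands may have an oscillation polynomial in $Km$. Up to that factor, a batch improves the worst-case error only when it contains more scenarios than there are thresholds.

## 3. AN APPLICATION TO PORTFOLIO OPTIMIZATION

Let $X$ be a polytope of portfolios, let the return vector $y$ be bounded, and take $f(x,y)=-x^{\mathsf T}y$. Drawing $q$ batches and averaging the integrand in (8) gives an approximation $\tilde F$. The reduction to linear programming that is available for CVaR carries over.

**PROPOSITION 1** *With $L$ given by (4), the minimization of $\tilde F$ over $X\times\mathbb R^k$ is a linear program with $O(qKm^2)$ variables and constraints beyond those describing $X$.*

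*Proof.* Consider one batch, with loss vector $z$. Introduce variables $\zeta_i,t_i,v_{il}$ subject to

$$\zeta_1+\dots+\zeta_i\ge i\,t_i+\sum_l v_{il},\qquad v_{il}\ge0,\qquad v_{il}\ge z_l-t_i\qquad(1\le i,l\le m).$$

These constraints say that each partial sum of $\zeta$ is at least the corresponding partial sum of the ranked losses. The weights $c_r(n)$ are nonnegative and nonincreasing. Summation by parts therefore gives $\sum_r c_r(n)\zeta_r\ge\sum_r c_r(n)z_{[r]}$ for all $n$, with equality at the feasible point $\zeta_r=z_{[r]}$.

With $\zeta_r$ in place of $z_{[r]}$, the maximum in (4) is the length of a longest path from $(0,0)$ to $(k+1,m)$. The arc from $(j,i)$ to $(j+1,i')$, for $0\le i\le i'\le m$, has length

$$\frac1m\sum_{r=i+1}^{i'}\sigma_j(r-i,i'-i)\,\zeta_r+\alpha_{j+1}\Big(u_{j+1}-\frac{i'}m\Big),$$

where $\alpha_{k+1}=0$. Assign a potential to every node, and require its increase along each arc to be at least the length of that arc. The least possible increase from $(0,0)$ to $(k+1,m)$ is the longest path length. This takes $O(Km^2)$ linear constraints per batch. □

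Table 1 lists guarantees for the population problem (8). They follow from (5) when $k=0$ and from inequality (17) in the Appendix otherwise. The first row uses batches alone, and the first column of bounds uses thresholds alone.

TABLE 1. Upper bounds on $\varepsilon/V$, valid for every bounded nonconstant spectrum.

| | $m=1$ | $m=100$ | $m=1000$ |
|---|---|---|---|
| $k=0$ | 0.25 | 0.025 | 0.0080 |
| $k=3$ | 0.016 | 0.0035 | 0.0011 |
| $k=9$ | 0.0025 | 0.00087 | 0.00028 |

## 4. AN APPLICATION TO GINI SHORTFALL

Furman *et al*. (2017) proposed adding to $\mathrm{CVaR}_\beta$ a multiple $\lambda\ge0$ of the Gini mean difference of the tail. The resulting Gini shortfall is coherent exactly when $\lambda\le1/2$. With $\tau=1-\beta$, its spectrum vanishes on $[\tau,1)$ and agrees on $(0,\tau)$ with

$$p(u)=\frac1\tau+\frac{2\lambda(\tau-2u)}{\tau^2}. \tag{14}$$

**PROPOSITION 2** *Let $0<\beta<1$ and $0<\lambda\le1/2$. Gini shortfall has an exact $(k,m)$-formula for some $k$ and $m$ if and only if*

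$$\lambda\le\frac{1-\beta}{2(1+\beta)}.$$

*In that case, for every integrable $Z$,*

$$\rho(Z)=\min_{\alpha\in\mathbb R}\mathbb E\Big[\alpha+\tfrac12p(0)\,[\max(Z_1,Z_2)-\alpha]^++\tfrac12p(1)\,[\min(Z_1,Z_2)-\alpha]^+\Big], \tag{15}$$

*and $\mathrm{VaR}_\beta(Z)$ is a minimizer. There is no exact formula with $k=0$ or with $m=1$.*

*Proof.* The inequality for $\lambda$ is equivalent to $p(1)\ge0$. In any representation (10), the polynomial $p_0$ equals $p$. Hence $p(1)=w_{0m}\ge0$ is necessary.

If $p(1)\ge0$, take $k=1$, $m=2$, $u_1=\tau$, and the rows $(p(0),p(1))$ and $(0,0)$. Then $h_1=1$, and (11) is the integrand in (15). The last assertion follows from Theorem 3, since the spectrum is neither a polynomial nor a step function. □

## 5. CONCLUDING REMARKS

The formula (1) is one member of a family in which thresholds and scenarios can be traded against each other. For spectral risk measures, we have identified all exact formulas' risk measures. For bounded spectra and losses, we have determined the best worst-case error up to a squared logarithm, among integrands with polynomially bounded oscillation.

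We do not know whether the logarithm or assumption (12) can be removed from Theorem 4. The converse results concern convex integrands and batches of fixed size. They do not cover nonconvex integrands whose expectations are convex, or the multilevel estimators of Levy *et al*. (2020). No computational comparison has been made.

## APPENDIX

Throughout, $U_1,\dots,U_m$ are independent and uniform on $(0,1)$, with order statistics $U_{(1)}\le\dots\le U_{(m)}$. Put $I_u=\{l:U_l\le u\}$ and $r_u=|I_u|$. We may take $Z_l=Q(U_l)$, so that $Z_{[r]}=Q(U_{(r)})$.

If $c_1\ge\dots\ge c_m\ge0$, then $\sum_r c_rz_{[r]}$ is the maximum of $\sum_r c_rz_{\pi(r)}$ over permutations $\pi$. It is therefore convex and nondecreasing in $z$.

*Proof of Theorem 1.* The weights $c_r(n)$ are means of $\sigma$ over intervals arranged from left to right, so they are nonnegative and nonincreasing. This gives convexity and monotonicity.

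The convex hull of the vectors $(n_1,\dots,n_k)/m$ is $\{0\le t_1\le\dots\le t_k\le1\}$, and $(u_1,\dots,u_k)$ lies in its interior. Thus $L(\alpha,z)\to\infty$ as $|\alpha|\to\infty$, uniformly for bounded $z$, and the infimum is attained.

*Upper bound.* Write $\sigma(u)=\sigma(1-)+\nu((u,1))$ with a finite measure $\nu$ on $(0,1)$. As in the formula with a threshold at every level, set

$$\varphi(z)=\sigma(1-)z+\int[z-Q(v)]^+\,\nu(\mathrm dv),\qquad\psi(u)=\int_{(u,1)}Q(v)\,\nu(\mathrm dv).$$

Integrating the inequality $\mathbf 1_{\{u<v\}}(z-Q(v))\le[z-Q(v)]^+$ gives

$$\sigma(u)z\le\varphi(z)+\psi(u),\qquad\text{with equality at }z=Q(u). \tag{16}$$

Let $\psi_j$ be the mean of $\psi$ on stratum $j$, and take $\alpha_j=\psi_{j-1}-\psi_j$. Apply (16) with $z=z_{[r]}$, and average over the subinterval that defines $c_r(n)$. Summing over $r$ yields

$$\frac1m\sum_r c_r(n)z_{[r]}\le\frac1m\sum_l\varphi(z_l)+\psi_k+\sum_{j=1}^k\alpha_j\frac{n_j}m.$$

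Since $\psi_k+\sum_j\alpha_ju_j=\int_0^1\psi$, it follows that $L(\alpha,z)\le m^{-1}\sum_l\varphi(z_l)+\int_0^1\psi$. By the equality case of (16), the right side has expectation $\rho(Z)$.

*Lower bound.* In (4), choose $n_j=r_{u_j}$. The terms involving $\alpha$ then have mean zero. Hence $\rho_L(Z)\ge\int Q\,\mathrm d\hat g$, where

$$\hat g(u)=\mathbb E\,\frac1m\sum_{r\le r_u}c_r(n).$$

Stratum $j$ contributes an expected total weight of $g(u_{j+1})-g(u_j)$. Thus $\hat g$ is a continuous distribution function that agrees with $g$ at every $u_j$.

Let $u=u_j+\theta\delta_j$ with $0\le\theta\le1$, and put $M=r_{u_{j+1}}-r_{u_j}$ and $M'=r_u-r_{u_j}$. Since $\mathbb EM=m\delta_j$,

$$g(u)-\hat g(u)=\mathbb E\,\frac{M}{m\delta_j}\Big[g(u)-g\Big(u_j+\delta_j\frac{M'}M\Big)\Big],$$

where the integrand is zero when $M=0$. On this stratum, $g$ is a linear function plus a function with Lipschitz constant $V_j/2$. The linear part contributes nothing, because $\mathbb E(M'-\theta M)=0$. Therefore

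$$|g(u)-\hat g(u)|\le\frac{V_j}{2m}\,\mathbb E|M'-\theta M|.$$

The variable $M'-\theta M$ is a sum of $m$ independent centered terms. Each has mean absolute value $2\theta(1-\theta)\delta_j\le\delta_j/2$ and variance $\theta(1-\theta)\delta_j\le\delta_j/4$. Hence $|g-\hat g|\le\varepsilon$, and

$$\rho(Z)-\int Q\,\mathrm d\hat g=\int_{\mathbb R}(g-\hat g)\big(\mathbb P(Z>t)\big)\,\mathrm dt\le\Omega\varepsilon.$$

*Choice of strata.* We may assume $V>0$. The function $u+(\sigma(0+)-\sigma(u))/V$ increases from 0 to 2. Let $u_j$, for $1\le j\le k$, be the first point at which it is at least $2j/K$. If some of these points coincide, replace the duplicates by arbitrary new points.

Every stratum then satisfies $\delta_j+V_j/V\le2/K$. Maximizing $V_j\delta_j$ and $V_j\sqrt{\delta_j}$ under this constraint gives

$$\varepsilon\le\frac V4\min\Big\{K^{-2},\ \tfrac43\sqrt{\tfrac23}\,K^{-3/2}m^{-1/2}\Big\}, \tag{17}$$

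which implies (7). □

*Proof of Theorem 2.* Apply (6) for each $x$ and take infima to obtain (9). For a minimizer,

$$\phi(x^*)\le F(x^*,\alpha^*)+\Omega\varepsilon\le\inf_X\phi+\Omega\varepsilon.$$

The integrand in (8) is convex in $(x,\alpha)$ because $f$ is convex in $x$, while $L$ is convex and nondecreasing in $z$. □

Both converse results rest on one consequence of joint convexity. Let $L$ be a $(k,m)$-formula with error less than $\eta$. Averaging over permutations, we may assume that $L$ is symmetric in $z$. This preserves (3) and (12).

A loss equal to 1 with probability $u$ and 0 otherwise has risk $g(u)$. For each $u\in(0,1)$, choose $a_u\in\mathbb R^k$ at which the expectation in (3) for this loss is at most $g(u)+\eta$. Define

$$\ell_u(r)=L(a_u,\mathbf 1_I)\quad\text{for }|I|=r,\qquad G_u(v)=\sum_{r=0}^m\ell_u(r)b_{r,m}(v)=\mathbb E\,\ell_u(r_v).$$

Then

$$G_u(u)\le g(u)+\eta,\qquad G_u(v)\ge g(v)-\eta\quad\text{for all }v\in[0,1]. \tag{18}$$

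**LEMMA 1** *Let $S\subset(0,1)$ be finite and nonempty. There is a random affine function $T\le L$, determined by the sets $I_u$ for $u\in S$, such that the gaps*

$$\gamma_u=\ell_u(r_u)-T(a_u,\mathbf 1_{I_u})\ge0$$

*satisfy $\sum_{u\in S}\mathbb E\gamma_u\le2|S|\eta$. If $W$ is the gradient of $T$ in $\alpha$, then for $u,v\in S$,*

$$(\ell_u-\ell_v)(r_u)-\gamma_u\ \le\ \langle W,a_u-a_v\rangle\ \le\ (\ell_u-\ell_v)(r_v)+\gamma_v. \tag{19}$$

*Proof.* Let $(\bar a,z)$ be the average of the points $(a_u,\mathbf 1_{I_u})$ over $u\in S$, and let $T$ support $L$ there. The coordinates of $z$ are independent copies of a loss with risk $\bar g=|S|^{-1}\sum_S g(u)$. Hence $\mathbb EL(\bar a,z)\ge\bar g-\eta$.

Since $T$ is affine, the average gap equals $|S|^{-1}\sum_S\ell_u(r_u)-L(\bar a,z)$. By (18), its expectation is at most $2\eta$.

Finally, $\langle W,a_u-a_v\rangle=T(a_u,\mathbf 1_I)-T(a_v,\mathbf 1_I)$ for every $I$. Taking $I=I_u$ and $I=I_v$, and using $T\le L$, gives (19). □

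*Proof of Theorem 3.*

*Sufficiency.* The smallest coefficient is $w_{km}=\sigma(1-)\ge0$. For fixed $n$, the total coefficient of $z_{[r]}$ in (11) is $w_{jr}/m$, where $n_j<r\le n_{j+1}$. These coefficients are nonnegative and nonincreasing in $r$. Thus $L$ is convex, and nondecreasing in $z$.

Choose $n_j=r_{u_j}$, so that $r\le n_j$ exactly when $U_{(r)}\le u_j$. The density of $U_{(r)}$ is $m\,b_{r-1,m-1}$. For every $\alpha$, therefore,

$$\mathbb EL\ge\int_0^1p_kQ\,\mathrm du+\sum_{j=1}^k\Big[h_j\alpha_j+\int_0^{u_j}(p_{j-1}-p_j)(Q-\alpha_j)\,\mathrm du\Big]=\rho(Z).$$

If $\alpha_j=Q(u_j)$, then $Z_{[r]}-\alpha_j$ is nonnegative for $r\le n_j$ and nonpositive for $r>n_j$. The chosen $n$ then attains the maximum in (11), and equality holds.

*Necessity.* Let $L$ be exact. Make the choices preceding Lemma 1 for each $\eta=1,\frac12,\frac13,\dots$, and take all limits along a fixed free ultrafilter on this sequence. Write $u\sim v$ if $\ell_u-\ell_v\to0$ in $\mathbb R^{m+1}$. This is an equivalence relation.

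For fixed $S$, the sets $I_u$ have finitely many outcomes, whose probabilities do not depend on $\eta$. By Lemma 1, the gaps tend to zero on every outcome of positive probability.

We claim that, given

$$0<v_0<v_0'<v_1<v_1'<\dots<v_k<v_k'<1,$$

we have $v_t\sim v_t'$ for some $t$. Put $d_t=a_{v_t}-a_{v_t'}$ and $\Delta_t=\ell_{v_t}-\ell_{v_t'}$. The $k+1$ vectors $d_t\in\mathbb R^k$ satisfy a relation $\sum_t\mu_td_t=0$ in which all $|\mu_t|\le1$ and some $\mu_i=1$. The index $i$ is constant on a set belonging to the ultrafilter.

For each $r\in\{0,\dots,m\}$, there is an outcome of positive probability on which $r_{v_t}=r_{v_t'}$ for all $t$, with common value $0$ for $t<i$, $r$ for $t=i$, and $m$ for $t>i$. On that outcome, (19) gives

$$0=\sum_t\mu_t\langle W,d_t\rangle=\sum_{t<i}\mu_t\Delta_t(0)+\Delta_i(r)+\sum_{t>i}\mu_t\Delta_t(m)+o(1).$$

Subtracting the equation for $r=0$ shows that $\Delta_i(r)=\Delta_i(0)+o(1)$ for every $r$. By (18), the polynomial $G_{v_i}-G_{v_i'}$ is at most $2\eta$ at $v_i$ and at least $-2\eta$ at $v_i'$. Hence $\Delta_i(0)\to0$, which proves the claim.

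It follows that at most $k$ points of $(0,1)$ have inequivalent points in every neighborhood. Include these among $k$ division points $u_1<\dots<u_k$. By connectedness, all points of $(u_j,u_{j+1})$ are equivalent.

For $u,v$ in this interval, $G_u(v)=G_v(v)+o(1)\to g(v)$. Using $m+1$ values of $v$, we see that $\ell_u$ converges to a finite vector $\ell^j$, and that $g=\sum_r\ell^j(r)b_{r,m}$ on the interval. Differentiation gives (10), with

$$w_{jr}=m\big(\ell^j(r)-\ell^j(r-1)\big).$$

It remains to prove monotonicity. Apply Lemma 1 to two points $u<v$, and fix an outcome of positive probability. Whenever $\mathbf 1_I+\mathbf 1_{I'}=\mathbf 1_{I_u}+\mathbf 1_{I_v}$, we have

$$\ell_u(r_u)+\ell_v(r_v)-o(1)=T(a_u,\mathbf 1_I)+T(a_v,\mathbf 1_{I'})\le\ell_u(|I|)+\ell_v(|I'|).$$

First take $u,v$ in interval $j$, with $(r_u,r_v)=(r-1,r+1)$ and $|I|=|I'|=r$. This gives $w_{j,r+1}\le w_{jr}$. Next take $u$ in interval $j-1$ and $v$ in interval $j$, with $(r_u,r_v)=(r-1,r)$ and $(I,I')=(I_v,I_u)$. This gives $w_{jr}\le w_{j-1,r}$. □

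For Theorem 4, the single linear relation used above is replaced by a family of relations adapted to random signs.

**LEMMA 2** *Let $N=64K$, and let $E\subset\mathbb R^N$ be a subspace of dimension at most $k$. For each $s\in\{-1,1\}^N$, let $\mu(s)$ maximize $\langle\mu,s\rangle$ over $E^\perp\cap[-1,1]^N$. If $s$ is uniformly distributed, then $\pi_t=\mathbb E[\mu_t(s)s_t]$ satisfies*

$$0\le\pi_t\le1,\qquad\sum_t\pi_t\ge N/4.$$

*Proof.* Optimality gives $\langle\mu(s)-\mu(s'),s-s'\rangle\ge0$. Applied to vectors that differ only in coordinate $t$, this shows $\pi_t\ge0$. Clearly $\pi_t\le1$.

By linear programming duality, with the convention $\operatorname{sgn}0=1$,

$$\langle\mu(s),s\rangle=\min_{y\in E}\|s-y\|_1\ge\tfrac12\Big(N-\max_{y\in E}\langle s,\operatorname{sgn}y\rangle\Big).$$

We use two standard facts (see Devroye and Lugosi 2001). The sign vectors of a space of dimension at most $K$ have Vapnik–Chervonenkis dimension at most $K$, so there are at most $(\mathrm eN/K)^K$ of them. Also, the expected maximum of $\langle s,\cdot\rangle$ over $M$ sign vectors is at most $\sqrt{2N\log M}$. The expected maximum above is therefore at most $N\sqrt{\log(64\mathrm e)/32}<N/2$. □

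*Proof of Theorem 4.* Divide $(0,1)$ into $N=64K$ equal cells with midpoints $v_1,\dots,v_N$, and take

$$\sigma(u)=\tfrac32-N^{-1}\,|\{t:v_t\le u\}|.$$

This is a spectrum with $V=1$.

By the theorem of Bernstein (1914), there is $c_0>0$ such that, for every integer $J\ge1$, each polynomial of degree at most $J$ differs from $|x|$ by at least $c_0/J$ somewhere on $[-1,1]$. Put

$$R=\frac1{4\sqrt{N\max\{N,m\}}},\qquad J=\lceil C\log(2\Lambda Km)\rceil,\qquad D=\frac{c_0R}{4NJ^2}.$$

Choose the absolute constant $C$ so large that $J\ge2$ and

$$240\,\Lambda\,(1.1)^{-J}\le D. \tag{20}$$

Suppose that a formula satisfying (12) has error less than $\eta=D/40$. We derive a contradiction, which proves (13).

*Step 1: a second point in each cell.* For complex $\zeta$ with $|\zeta-v_t|\le R$, both $\zeta$ and $1-\zeta$ have real part at least $1/(4N)$. Hence

$$|\zeta|+|1-\zeta|\le1+4NR^2\le1+\frac1{4m}.$$

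By (12),

$$|G_{v_t}(\zeta)-\ell_{v_t}(0)|\le\Lambda\big(|\zeta|+|1-\zeta|\big)^m\le2\Lambda.$$

Cauchy's estimates show that, on the real interval $|u-v_t|\le R/J$, the function $G_{v_t}$ is within $2\Lambda2^{-J}\le D$ of its Taylor polynomial of degree $J$.

On that interval, $g$ is an affine function minus $|u-v_t|/(2N)$. Its uniform distance from every polynomial of degree at most $J$ is therefore at least $2D$. Since $G_{v_t}\ge g-\eta$ and $\eta<D$, the interval contains a point $w_t\ne v_t$ with $G_{v_t}(w_t)-g(w_t)\ge D$.

Define

$$\Delta_t=\ell_{v_t}-\ell_{w_t},\qquad A_t=\Delta_t(r_{v_t}),\qquad B_t=\Delta_t(r_{w_t}),\qquad D_t=\mathbb E(B_t-A_t).$$

By (18), $D_t\ge D-3\eta\ge D/2$. Apply Lemma 1 to the $2N$ points $v_t,w_t$. With $Y_t=\langle W,a_{v_t}-a_{w_t}\rangle$ and $e_t=\gamma_{v_t}+\gamma_{w_t}$, it gives

$$A_t-\gamma_{v_t}\le Y_t\le B_t+\gamma_{w_t},\qquad\sum_t\mathbb Ee_t\le4N\eta. \tag{21}$$

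*Step 2: resampling within cells.* Draw each $U_l'$ independently and uniformly from the cell containing $U_l$. Primes will denote quantities computed from this second batch. We show that

$$\mathbb E|A_t-A_t'|\ge9D_t. \tag{22}$$

Fix $t$. Let $\chi$ equal $1$ on the left half of cell $t$, $-1$ on its right half, and $0$ elsewhere. Put

$$\kappa=2N(w_t-v_t),\qquad H=\prod_{l=1}^m\big(1+\kappa\chi(U_l)\big).$$

The density $1+\kappa\chi$ gives $(0,v_t]$ probability $w_t$, so $\mathbb EB_t=\mathbb E[A_tH]$. Given the cells containing the $U_l$, the variable $H$ has mean 1 and is independent of $A_t'$. Since $|A_t-A_t'|\le2\Lambda$,

$$D_t=\mathbb E[(A_t-A_t')(H-1)]\le\tfrac1{10}\mathbb E|A_t-A_t'|+2\Lambda\,\mathbb E\big[|H-1|\,\mathbf 1_{\{|H-1|>0.1\}}\big]. \tag{23}$$

We have $|\kappa|\le1/(2J)$ and $4J^2\kappa^2/N\le1/m$. Taylor's theorem gives $(1+x)^{\pm J}\le1\pm Jx+4J^2x^2$ for $|x|\le1/(2J)$. Consequently $\mathbb EH^{\pm J}\le(1+1/m)^m\le\mathrm e$.

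The last expectation in (23) is thus at most

$$(1.1)^{1-J}\,\mathbb EH^J+(0.9)^J\,\mathbb EH^{-J}\le6\,(1.1)^{-J}.$$

By (20), the last term of (23) is at most $D/20\le D_t/10$. This proves (22).

*Step 3: too few thresholds.* Let $M_t$ be the larger and $m_t$ the smaller of $A_t-B_t'$ and $A_t'-B_t$. Then

$$M_t\ge|A_t-A_t'|-[B_t-A_t]^+-[B_t'-A_t']^+.$$

By (21), $[B_t-A_t]^+\le B_t-A_t+e_t$. Together with (22), this yields

$$\mathbb EM_t\ge7D_t-2\mathbb Ee_t,\qquad\mathbb EM_t+\mathbb Em_t=-2D_t. \tag{24}$$

Set $s_t=1$ if $A_t-B_t'$ is the larger of the two numbers and $s_t=-1$ if it is the smaller, breaking ties by independent fair coins. Exchanging $U_l$ and $U_l'$ for all $l$ in cell $t$ preserves the joint law. It swaps these two numbers and leaves those of the other cells unchanged. Therefore $s$ is uniform on $\{-1,1\}^N$ and independent of $(M_t,m_t)_{t\le N}$.

From (21),

$$s_t(Y_t-Y_t')\ge M_t-e_t-e_t',\qquad-s_t(Y_t-Y_t')\ge m_t-e_t-e_t'. \tag{25}$$

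The vector with coordinates $(Y_t-Y_t')/D_t$ lies in the fixed subspace

$$E=\Big\{\big(\langle\xi,a_{v_t}-a_{w_t}\rangle/D_t\big)_{t\le N}:\ \xi\in\mathbb R^k\Big\}.$$

Take $\mu=\mu(s)$ from Lemma 2, and put $\pi_t^{\pm}=\mathbb E[\pm\mu_ts_t]^+$. Then $\pi_t=\pi_t^+-\pi_t^-$ and $2\pi_t^-\le1-\pi_t$. Using $\mu\perp E$, then (25) and independence, and then (24), we obtain

$$\begin{aligned}
0=\mathbb E\sum_t\mu_t\frac{Y_t-Y_t'}{D_t}
&\ge\sum_t\frac{\pi_t^+\,\mathbb EM_t+\pi_t^-\,\mathbb Em_t-2\mathbb Ee_t}{D_t}\\
&=\sum_t\Big(\frac{\pi_t\,\mathbb EM_t-2\mathbb Ee_t}{D_t}-2\pi_t^-\Big)\\
&\ge8\sum_t\pi_t-N-4\sum_t\frac{\mathbb Ee_t}{D_t}.
\end{aligned}$$

By Lemma 2, (21), and $D_t\ge D/2$, the last expression is at least $N(1-32\eta/D)=N/5>0$. This is the required contradiction. □

## REFERENCES

Acerbi, C. (2002). Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking and Finance*, **26**, 1505–1518.

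Acerbi, C., and Simonetti, P. (2002). Portfolio optimization with spectral measures of risk. arXiv:cond-mat/0203607.

Ben-Tal, A., and Teboulle, M. (2007). An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance*, **17**, 449–476.

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, **37**, 1–57.

Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. *Conference on Learning Theory*.

Cherny, A., and Orlov, D. (2011). On two approaches to coherent risk contribution. *Mathematical Finance*, **21**, 557–571.

Dentcheva, D., and Ruszczyński, A. (2023). Mini-batch risk forms. *SIAM Journal on Optimization*, **33**, 615–637.

Devroye, L., and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Embrechts, P., Mao, T., Wang, Q., and Wang, R. (2021). Bayes risk, elicitability, and the Expected Shortfall. *Mathematical Finance*, **31**, 1190–1217.

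Finocchiaro, J., Frongillo, R., and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

Fissler, T., and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Annals of Statistics*, **44**, 1680–1707.

Frongillo, R., and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika*, **108**, 857–879.

Furman, E., Wang, R., and Zitikis, R. (2017). Gini-type measures of risk and variability: Gini shortfall, capital allocations, and heavy-tailed risks. *Journal of Banking and Finance*, **83**, 70–84.

Gao, J., Li, J. Y.-M., Wang, Z., and Zhang, Y. (2026). Distributions or quantiles? A convex variational theory of worst-case risk. arXiv:2610.29652.

Holt, D., and Smith, T. M. F. (1979). Post stratification. *Journal of the Royal Statistical Society, Series A*, **142**, 33–46.

Kawaguchi, K., and Lu, H. (2020). Ordered SGD: A new stochastic optimization framework for empirical risk minimization. *International Conference on Artificial Intelligence and Statistics*.

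Levy, D., Carmon, Y., Duchi, J. C., and Sidford, A. (2020). Large-scale methods for distributionally robust optimization. *Advances in Neural Information Processing Systems*, **33**.

Lovász, L. (1983). Submodular functions and convexity. In: *Mathematical Programming: The State of the Art*. Springer.

Malykhin, Yu. V. (2024). Widths and rigidity. *Sbornik: Mathematics*, **215**(4).

Mehta, R., Roulet, V., Pillutla, K., Liu, L., and Harchaoui, Z. (2023). Stochastic optimization for spectral risk measures. *International Conference on Artificial Intelligence and Statistics*.

Rockafellar, R. T., and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, **2**(3), 21–41.

Rockafellar, R. T., and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, **26**, 1443–1471.

Rockafellar, R. T., and Uryasev, S. (2013). The fundamental risk quadrangle in risk management, optimization and statistical estimation. *Surveys in Operations Research and Management Science*, **18**, 33–53.

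Zhou, K., and Yuan, M. (2026). Efficient and adaptive estimation of portfolio weights with spectral risk measures. arXiv:2609.31994.
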